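# Sublogarithmic Convergence Times of Fair Best Responses in Bounded-Degree Graphical Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed lower bounds show that best responses need $\Omega(\log n)$ rounds in graphical games whose equilibria are hard to compute locally. We ask which convergence times below $\log n$ occur at all. We consider games given by a fixed finite rule, in the worst case over all labelled networks of bounded degree, with an adversary who lets every agent move exactly once per round. We prove that the convergence time is either $O(1)$ or $\Omega(\log\log n)$. From a random initial profile it is either $O(1)$ or $\Omega(\log\log\log n)$. Both gaps are tight. For every $f$ between $\log\log n$ and $\log n$ that meets mild regularity and computability conditions, we construct an exact potential game that converges in $\Theta(f(n))$ rounds, and in $\Theta(f(\log n))$ rounds from a random profile. It is undecidable on which side of the gap a given rule lies.

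## 1 Introduction

In a graphical game [9], agents sit on the nodes of a network, and each utility depends only on the actions of an agent and its neighbors. A natural way for such agents to reach a Nash equilibrium is to take turns playing best responses. How long this takes depends on the game, on the network, and on the order of play.

Hirvonen, Schmid, Chatterjee and Schmid [8] measure this time in *fair rounds*, in which an adversary schedules every agent exactly once. They simulate fair rounds in the LOCAL model of distributed computing and apply the complexity gap of Chang, Kopelowitz and Pettie [5]. If the equilibria of a game cannot be computed in $O(\log^* n)$ LOCAL rounds, then best responses need $\Omega(\log n)$ rounds from a constant profile and $\Omega(\log\log n)$ rounds from a random one. The games that they prove to be fast all converge in a constant number of rounds.

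This leaves the range between constant and logarithmic time unexplored. Locally checkable problems [11] have a well-studied complexity landscape, with both gaps [5] and dense regions [3]. These results concern the best algorithm for a problem, as does the recent polylogarithmic algorithm for local potential problems [2]. They do not determine the running time of a prescribed dynamics. Closer to our question, Lempiäinen and Suomela [10] give synchronous finite-state algorithms with running times $\Theta(\log n)$ and $\Theta(n)$. Babichenko and Tamuz [1] show that an agent in a potential game with bounded integer local potentials moves $O(1)$ times on a slowly growing network, but may move $\Omega(\log n)$ times on a binary tree. To our knowledge, no earlier work exhibits or excludes an unbounded sublogarithmic convergence time for general finite games of bounded degree.

This paper shows that convergence times have a landscape of their own. First, for a game given by a fixed finite rule, nothing lies between $O(1)$ and $\Omega(\log\log n)$. In particular, $\Theta(\log^* n)$, the characteristic complexity of symmetry breaking, is never a convergence time. From a random profile, nothing lies between $O(1)$ and $\Omega(\log\log\log n)$. Second, every sufficiently regular rate from the end of these gaps up to the thresholds of [8] occurs, even for exact potential games.

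The usual locality argument does not prove the gap, because one fair round can carry information across the whole network. We instead cut a run of $T$ rounds into local pieces, in the spirit of Hennie's crossing sequences [7], and reassemble them into a network of size $2^{2^{O(T)}}$. Counting such pieces with a linear system is standard for logics with counting [12]. The difficulty is that each of the $T$ rounds must also admit an order of play, so $T$ orientations of the new network must be acyclic at once. Related questions arise for two-way automata on finite graphs [4] and, for a single order, for continuous Petri nets [6].

For the constructions we make best responses simulate a machine that sweeps up and down a tree. The sweeps follow the classical broadcast-and-feedback pattern [13]. The potential needed for the moves comes from binary trees, as in the example of Babichenko and Tamuz.

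## 2 Model

We first specify what it means to play one game on networks of all sizes, and then define convergence time.

### 2.1 Graphical games given by a rule

A *rule* consists of a degree bound $\Delta\ge2$, a finite set of labels, a finite action set with a *default action* for each label, and a utility function with rational values. A *network* is a finite simple graph of maximum degree at most $\Delta$, not necessarily connected, with labels on its nodes and half-edges. Its nodes are the agents.

The utility of an agent $v$ depends on its label, its action, and a multiset with one entry for each neighbor $w$. This entry consists of the label and action of $w$ and the labels of the two halves of the edge $vw$. For example, the public goods, minority and coloring games of [8] are rules with a single label.

In a *potential rule*, each utility is a sum of one payoff for each incident edge and one term that does not depend on the actions of other agents. The payoff of an edge depends only on the labels and actions on that edge, and both endpoints receive it. Adding all node terms and edge payoffs gives an exact potential.

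### 2.2 Fair best responses

A *run* consists of a network, an initial profile, and a linear order of the agents for each round. In each round the agents play best responses one at a time in that order. Ties are broken by a fixed order on the actions. Our results also hold if ties favor the current action. The *convergence time* of a run is the least $t\ge0$ such that the profile after $t$ rounds is a pure Nash equilibrium, or $\infty$ if there is no such $t$.

For a fixed rule, consider networks with at most $n$ agents.

- $\tau_0(n)$ is the largest convergence time of a run from the default profile.
- $\tau_*(n)$ is the largest convergence time of a run from any profile.
- $\tau_{\rm r}(n)$ is the least $T$ such that on each network, with probability at least $1-1/n$ over a uniformly random initial profile, all runs from that profile converge within $T$ rounds.

Clearly $\tau_0,\tau_{\rm r}\le\tau_*$. Hidden constants may depend on the rule.

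## 3 A gap in the convergence times

Our first result needs no assumption on the complexity of the equilibria.

**Theorem 3.1 (gap).** *For every rule the following hold.*

1. *Either $\tau_0(n)=O(1)$ or $\tau_0(n)=\Omega(\log\log n)$.*
2. *Either $\tau_*(n)$ and $\tau_{\rm r}(n)$ are both $O(1)$, or $\tau_*(n)=\Omega(\log\log n)$ and $\tau_{\rm r}(n)=\Omega(\log\log\log n)$.*

We prove it by showing that whatever happens in $T$ rounds also happens on a network of doubly exponential size.

### 3.1 The types of a run

Fix $T\ge1$ and a run. The *history* of an agent lists its actions after rounds $0,\dots,T$. Consider the half at $v$ of an edge $vw$. Its *type* $d$ consists of the labels and histories of $v$ and $w$, the labels of the two halves, and a vector $s(d)\in\{-1,+1\}^T$. Here $s_t(d)=+1$ if and only if $v$ moves before $w$ in round $t$. The type $d$ determines the type $\bar d$ of the opposite half, and $s(\bar d)=-s(d)$.

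The *type of an agent* consists of its label, its history, and the multiset of the types of its half-edges. Let $S$ and $D$ be the sets of agent types and half-edge types that occur in the run. Both have size at most $K$, for some $K=2^{O(T)}$.

**Theorem 3.2 (small networks).** *From a rule one can compute a constant $c$ with the following property. For every $T\ge1$ and every run, some run with at most $2^{2^{cT}}$ agents has the same set of agent types.*

A *realization* is a finite multigraph in which each node has a type from $S$ and the half-edges listed in that type, and each edge joins a half of some type $d$ to a half of type $\bar d$. Let $O_t$ be the orientation that directs each edge away from its half with $s_t=+1$. The realization is *acyclic* if none of $O_1,\dots,O_T$ has a directed cycle.

**Lemma 3.3.** *An acyclic realization with $m$ nodes yields a run with $\Delta m$ agents whose agent types are exactly those used in the realization.*

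*Proof.* An acyclic realization has no loops. To remove parallel edges, replace each node $v$ by copies $(v,i)$ with $i\in\mathbb Z_\Delta$. Replace the $r$-th edge between $v$ and $w$ by the edges from $(v,i)$ to $(w,i+r)$. The result is simple. It is still acyclic, since a directed cycle would project to a closed directed walk.

Start each agent with the first action of its history, and in round $t$ use a linear order that extends $O_t$. By induction over the moves, each agent sees the same labels and actions as an agent of its type saw in the original run. It therefore makes the same move. ∎

### 3.2 Constructing small networks

We need two lemmas. The first provides a small supply of nodes whose half-edges can be matched. Let $m_\sigma(d)$ be the number of half-edges of type $d$ in the agent type $\sigma$.

**Lemma 3.4.** *There are integers $1\le w_\sigma\le K!\,\Delta^K$, for $\sigma\in S$, such that*
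$$\sum_{\sigma}w_\sigma m_\sigma(d)=\sum_\sigma w_\sigma m_\sigma(\bar d)\qquad\text{for all }d\in D.$$

*Proof.* These equations and the inequalities $w_\sigma\ge1$ define a polyhedron. It contains the vector that counts the types in the original run, and it contains no line, so it has a vertex. The vertex solves a nonsingular integer system of order $|S|$, with coefficients of absolute value at most $\Delta$ and right-hand sides in $\{0,1\}$. Multiply the vertex by the absolute value of the determinant and apply Cramer's rule. ∎

An arbitrary matching of these half-edges may create directed cycles. The second lemma protects an edge against cycles in all $T$ orientations at once.

**Lemma 3.5.** *For every $d\in D$ there is a tree $P_d$ with at most $\Delta^{2TK}$ nodes, whose nodes have types in $S$ and whose edges join opposite half-edge types, with the following property. One of its unmatched half-edges, the **tip**, has type $d$. In any realization that contains $P_d$, the edge at the tip lies on no directed cycle of any $O_t$.*

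*Proof.* Fix $t$ and a sign $\eta$, and let $D^{t,\eta}=\{e\in D:s_t(e)=\eta\}$. Put $X_0=\emptyset$. Let $X_{i+1}$ consist of those $e\in D^{t,\eta}$ for which some $\sigma\in S$ contains $\bar e$ and has all its half-edge types from $D^{t,\eta}$ in $X_i$. These sets increase with $i$.

Every $e\in D^{t,\eta}$ lies in some $X_i$. To see this for $\eta=+1$, take a half-edge of type $e$ in the original run, leading to an agent $w$. The half-edges of $w$ with types in $D^{t,\eta}$ lead to agents that move after $w$ in round $t$. The claim follows by induction on the number of agents that move after $w$. The case $\eta=-1$ is symmetric.

The sequence stabilizes within $K$ steps, so each $e\in D^{t,\eta}$ has a *rank* $\min\{i:e\in X_i\}$ between $1$ and $K$. Choose a type $\sigma^{t,\eta}(e)\in S$ that contains $\bar e$ and whose half-edge types from $D^{t,\eta}$ all have smaller rank than $e$.

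We grow $P_d$ in $2TK$ levels, starting from an imaginary half-edge of type $\bar d$. The levels form $2T$ consecutive groups of $K$ levels, one group for each pair $(t,\eta)$. To build a level in group $(t,\eta)$, attach a new node to each unmatched half-edge of the previous level. If that half-edge has type $e\in D^{t,\eta}$, the new node has type $\sigma^{t,\eta}(e)$. If it has any other type $e$, use any type in $S$ that contains $\bar e$. The tip is the half-edge attached to the imaginary one. The size bound is immediate.

Suppose that a directed cycle of $O_t$ contains the edge at the tip. Traverse it in the direction that enters $P_d$ through the tip. It leaves every node through a half-edge with the same sign $s_t=\eta$. It never leaves a node through the half-edge by which it entered, so it descends through all levels. While crossing group $(t,\eta)$, it uses $K+1$ half-edges of strictly decreasing rank. This is impossible. ∎

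We now place the nodes in a box with one coordinate for each round. The coordinates prevent cycles in the interior, and the tips absorb the edges that would leave the box.

*Proof of Theorem 3.2.* Let $z=1+\sum_{d}|P_d|$. A *block* consists of $zw_\sigma$ nodes of each type $\sigma$, some of which are assembled into disjoint copies of the trees $P_d$, one for each $d\in D$. Let $b$ be the number of nodes in a block. Call its unmatched half-edges other than the tips *free*.

A block has equally many free half-edges of types $d$ and $\bar d$. Indeed, the totals agree by Lemma 3.4, tree edges use the two types equally often, and there is one tip of each type.

Let $M=T\Delta b$, and put a block at each point of the box $\{1,\dots,M\}^T$. Whenever $x$ and $x+s(d)$ are both in the box, match the free half-edges of type $d$ at $x$ with the free half-edges of type $\bar d$ at $x+s(d)$. This is consistent because $s(\bar d)=-s(d)$.

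The number of free half-edges left over is the same for $d$ and $\bar d$, and it is at most
$$\Delta b\,\bigl(M^T-(M-1)^T\bigr)\le \Delta b\,TM^{T-1}=M^T.$$
There are $M^T$ tips of each type. For every $d$, match the leftover half-edges of type $d$ with tips of type $\bar d$. Equally many tips of types $d$ and $\bar d$ remain, and we match these with each other. This gives a realization that uses every type in $S$.

By Lemma 3.5, a directed cycle of $O_t$ contains no edge at a tip. Every other edge, followed in the direction of $O_t$, either increases $x_t$ by one or belongs to a copy of some $P_d$ and keeps $x$ fixed. The cycle would thus consist of edges of disjoint trees, which is impossible.

Lemma 3.3 now gives a run with $\Delta bM^T$ agents. Since $\log b=O(TK+K\log K)$, this number is at most $2^{2^{cT}}$ for a computable $c$. ∎

Before proving the gap, we relate random initial profiles to arbitrary ones.

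**Lemma 3.6.** *Let $\alpha\ge2$ bound the sizes of the action sets, and let $m=\lfloor\frac12\log_\alpha n\rfloor$. For large $n$ we have $\tau_{\rm r}(n)\ge\tau_*(m)$.*

*Proof.* Take any run with at most $m$ agents, and form $\lfloor n/m\rfloor$ disjoint copies of its network and schedule. Each copy independently receives the initial profile of that run with probability at least $n^{-1/2}$. With probability $1-o(1)$ some copy does, and then the whole network converges no faster than the given run. ∎

*Proof of Theorem 3.1.* The type of an agent determines whether it starts with its default action. It also determines whether the agent is playing a best response after each of the rounds $0,\dots,T$. Hence, if $\tau_0$ is unbounded, Theorem 3.2 gives $\tau_0(2^{2^{cT}})>T$ for every $T$. Since $\tau_0$ is nondecreasing, it is $\Omega(\log\log n)$. The same argument applies to $\tau_*$. The claims about $\tau_{\rm r}$ follow from Lemma 3.6 and $\tau_{\rm r}\le\tau_*$. ∎

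The construction preserves degrees and the labels that each agent sees. The gap therefore also holds on any family of networks defined by such conditions, for example on $\Delta$-regular networks.

## 4 Designing games with a prescribed convergence time

In this section we show that the gaps are tight and fill the range above them. Call a nondecreasing function $f\colon\mathbb N\to\mathbb N$ *admissible* if the following hold.

1. $f(n)=\Omega(\log\log n)$ and $f(n)=O(\log n)$.
2. $f(n^2)=O(f(n))$.
3. The value $f(2^B)$ can be computed from $B$, given in binary, in space $O(f(2^B))$.

With logarithms and roots rounded to integers, examples are $(\log\log n)^r$ for rational $r\ge1$, $(\log n)^r$ for rational $0<r\le1$, and $\log\log n\cdot\log^*n$.

**Theorem 4.1.** *For every admissible $f$ there is a potential rule with $\Delta=5$ and unique best responses such that*
$$\tau_0(n)=\Theta(f(n)),\qquad \tau_*(n)=\Theta(f(n)),\qquad \tau_{\rm r}(n)=\Theta(f(\lceil\log n\rceil)).$$
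*Moreover, the rule has an action $\bot$ such that playing $\bot$ everywhere is an equilibrium on every network.*

By the last sentence, an equilibrium can be found without communication. These convergence times are thus invisible to LOCAL lower bounds.

### 4.1 Constructing sweep games

A *tree machine* has a finite set of states, an initial state $q_0$, and two partial transition functions, $\mathrm{down}$ and $\mathrm{up}$. Its input is a rooted ordered tree with at most two children per node. Each node has a label from a finite set, which specifies in particular whether the node is the root and how many children it has.

A *sweep* has two passes. First, from the root to the leaves, each node updates its state by applying $\mathrm{down}$ to its label, its state, and the new state of its parent. Then, from the leaves to the root, each node applies $\mathrm{up}$ to its label, its state, and the new states of its children. The sweep *fails* if it needs an undefined value. Let $\ell(n)$ be the largest number of consecutive successful sweeps on a tree with at most $n$ nodes, starting from arbitrary states.

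**Theorem 4.2.** *From a tree machine one can construct a potential rule with $\Delta=5$ and unique best responses, in which playing $\bot$ everywhere is an equilibrium, with the following properties.*

- **(P1)** *If the machine makes $k\ge1$ successful sweeps from $q_0$ on a tree with $m$ nodes, then $\tau_0(2^{k+2}m)>2k$.*
- **(P2)** *$\tau_*(n)\le6\ell(n)+19$.*
- **(P3)** *$\tau_{\rm r}(n)\le 6\ell(\lceil C\log n\rceil)+19$ for some constant $C$ and all $n\ge2$.*

We call this rule the *sweep game*. The idea is that an agent who cannot make its next move gives up, so the adversary cannot gain time by slowing a sweep down.

**Agents.** There are *workers* and *mirrors*. Each worker has its own mirror, which has no other neighbor and serves as its memory.

A *machine worker* represents a node of the input tree and carries its label. It has the parent and children that this label specifies, all of them machine workers, and one additional child that is a *fuel worker*. A fuel worker has a parent and is labelled either *inner*, with two fuel children, or *leaf*, with none. All degrees are at most five.

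Labels specify these roles, and the label of a mirror includes that of its worker. An arbitrary network need not respect them. An agent is *proper* if it has exactly the edges that its label calls for, with matching labels on both halves and on the neighbors. An agent can see whether it is proper.

**Records.** Each worker has a finite set of *records*, and each record has a *phase* in $\mathbb Z_4$.

- A record of a machine worker also contains a state and *notes*. In odd phases the note is a state for the parent, if there is one. In even phases the notes are one state for each machine child. A record $a$ is a *successor* of $y$ if its phase is one larger and its state results from the state of $y$ and the notes of $a$. The transition used is $\mathrm{down}$ if $a$ has odd phase, and $\mathrm{up}$ otherwise.
- A record of a fuel worker is *running* or *spent*. Spent records have even phase, and leaves have only spent records. The successors of a running record are all records whose phase is one larger. Spent records have no successors.

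The actions of a worker and of its mirror are a *live* action $y$ and a *frozen* action $y^\dagger$ for each record $y$, together with the action $\bot$. The default action is live and has phase $0$. For machine workers its state and notes are $q_0$, and for inner fuel workers it is running.

**Compatibility.** The pair (phase of the parent, phase of the child) is meant to follow the cycle
$$(0,0)\to(1,0)\to(1,1)\to(1,2)\to(2,2)\to(3,2)\to(3,3)\to(3,0)\to(0,0).\tag{1}$$

If the record of a parent is spent, it is *compatible* with the record of a child exactly when the latter is spent and the phases differ by $2$. Otherwise the records are compatible exactly when both of the following hold.

- Their phases form a pair in (1).
- If both are machine workers with equal phases, then the note that one holds about the other equals the other's state.

**Utilities.** The edge between a worker and its mirror pays both of them as follows.

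| Mirror plays | Worker plays | Payoff |
|---|---|---|
| live $y$ | a live successor of $y$ | $0$ |
| live $y$ | $y$ | $1$ |
| live $y$ | $y^\dagger$ | $2$ |
| live $y$ | $\bot$ | $-10$ |
| a frozen action or $\bot$ | the same action | $3$ |

Every other combination pays $-1000$.

An edge between a parent and a child pays $100$ if both play $\bot$, and $0$ if exactly one does. Otherwise its payoff depends only on the two records:

- Incompatible records pay $-100$.
- Compatible records pay $0$ if the child is a machine worker.
- Compatible records pay $3\delta$ if the child is a fuel worker. Here $\delta\in\{-1,0,1,2\}$ is the phase of the parent minus the phase of the child, modulo $4$.

Edges whose labels match neither kind of edge pay $0$. Finally, an improper agent receives $10^4$ for playing $\bot$, which makes $\bot$ strictly dominant for it. This defines a potential rule.

### 4.2 Proving the properties of sweep games

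We first describe the best responses. A record *fits* at a worker if no neighboring worker plays $\bot$ and the record is compatible with the records of all neighboring workers.

**Lemma 4.3.** *Best responses are unique. A proper mirror copies its worker. A proper worker copies its mirror if the action of the mirror is not live. If the mirror plays a live $y$, then at most one successor of $y$ fits, and the worker plays*

- *that successor, as a live action, if there is one;*
- *$y^\dagger$, if no successor fits but $y$ does;*
- *$\bot$ otherwise.*

The proof is a direct calculation and is given in Appendix A. In particular, playing $\bot$ everywhere is an equilibrium.

The *current record* of a worker is the record of its most recent action other than $\bot$. A worker *advances* when its current record is replaced by a successor. It is *active* if it and its mirror are proper and the mirror plays a live action.

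**Lemma 4.4.** *Every run on every network has the following properties.*

1. *After round 1, an inactive worker stays inactive and keeps its current record. If all workers are inactive at the end of a round $t\ge2$, the profile is an equilibrium.*
2. *If $t\ge2$ and a worker is active at the end of round $t+2$, its current record changes during rounds $t,t+1,t+2$.*
3. *After round 4, every change of a current record is an advance. A worker that is active at the end of round 4 has, from then on, a current record compatible with those of all neighboring workers.*

*Proof.* (1) Improper agents play $\bot$ from round 1 on, and their proper partners follow by round 2. If a worker and its mirror are both proper, then once the mirror copies an action that is not live, each holds the other at that action. All these agents are then playing best responses.

(2) Consider the last move of the mirror before the worker's move in round $t+1$, and the next move of the mirror. Both lie in rounds $t,t+1,t+2$, and by (1) both copy live actions. The second action is a best response to the first, so it is a successor of it.

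(3) After round 1 only active workers change their records, and by Lemma 4.3 a new record always fits. Hence an edge whose current records are compatible at some time after round 1 stays compatible. Applying (2) with $t=2$ proves the second claim.

For the first claim, consider a move in round 2 or later in which a mirror copies a live $y$. Before the next move of the mirror, its worker moves at most twice. The first change of its record in this period is to a successor $a$ of $y$. If the worker then moves again, all its edges are still compatible. So either a neighboring worker plays $\bot$ and the worker plays $\bot$, or $a$ still fits and is played again. Neither case changes the record. ∎

We can now prove the three properties.

*Proof of Theorem 4.2.* **(P1)** Attach a complete binary fuel tree of height $k$ to each node of the input tree, and add the mirrors. This gives $2^{k+2}m$ proper agents. In the default profile all edges between workers are compatible. Schedule parents before children in odd rounds and children before parents in even rounds. Schedule each mirror directly after its worker.

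By induction and Lemma 4.3, the following happens in rounds $2i-1$ and $2i$, for $1\le i\le k$.

- The machine workers advance twice and perform the $i$-th sweep.
- Fuel workers of height greater than $i$ advance twice and keep running.
- Fuel workers of height $i$ have spent children of phase $2i-2$. They advance twice and become spent.
- Fuel workers of smaller height are spent and keep their records.

Each of these records fits when it is played, so nobody plays $\bot$. After each of the rounds $0,\dots,2k$, a machine worker plays the same live action as its mirror. This is never a best response, which proves (P1).

**(P2)** Consider any run, from the end of round 4 on. Call an advance a *down-move* if it leads to an odd phase, and an *up-move* otherwise. The advances of a worker alternate between the two kinds. The arrows of (1) are the only ways to pass between its pairs by increasing one phase by one. Lemma 4.4(3) therefore gives two facts.

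- **(U)** Between an up-move of a worker and its next down-move, its parent, if any, makes exactly an up-move followed by a down-move.
- **(D)** Between a down-move of a worker and its next up-move, each machine child makes exactly a down-move followed by an up-move. The child does not advance while this worker has even phase.

Fact (U) also applies to fuel workers. A worker that advances again is not spent, so neither is its parent, and their edge follows (1).

Suppose that a worker $v$ makes $p\ge2$ pairs, each consisting of an up-move and the next down-move. By (U), each pair strictly contains such a pair of the parent, which strictly contains one of the grandparent, and so on. No worker repeats in this chain, since it would advance strictly between two of its own consecutive advances. The chain thus ends at a worker $\rho$ without a parent.

Since $\rho$ advances, it is proper, so it is a machine worker labelled as a root. It makes at least $p$ such pairs. Its advances therefore include $p-1$ consecutive pairs of a down-move and the next up-move.

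Now apply (D) repeatedly, starting from $\rho$. Within each of these $p-1$ intervals, every machine descendant of $\rho$ makes one down-move and then one up-move. It does not advance between the intervals. All these workers are proper, so they form a valid input tree $H$.

Within an interval, down-moves proceed from parents to children, and up-moves from children to parents. Compatibility ensures that all notes are correct when they are written. The intervals are therefore consecutive successful sweeps on $H$, and
$$p\le\ell(|H|)+1.\tag{2}$$

Thus every worker advances at most $2\ell(n)+4$ times after round 4. By Lemma 4.4(2), all workers are inactive after $4+3(2\ell(n)+5)=6\ell(n)+19$ rounds. The profile is then an equilibrium.

**(P3)** The tree $H$ in (2) consists of a root and all its machine descendants, and all of these are proper and have proper mirrors. A network contains at most $n$ such trees, and they do not depend on the run.

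If a worker and its mirror both start with $\bot$, the worker never advances, so its tree cannot occur in (2). This happens independently for the workers of $H$, each with probability at least $\alpha^{-2}$, where $\alpha$ bounds the sizes of the action sets. For large enough $C$, a tree with more than $C\log n$ workers avoids this event with probability at most $n^{-2}$. With probability at least $1-1/n$ we thus have $|H|\le C\log n$ in (2), for all schedules at once. The rest of the argument is unchanged. ∎

### 4.3 Case study: counting game

A simple machine already shows that both gaps are tight. Its inputs are trees in which the root and every other inner node have two children. Each inner node stores a carry bit, which is $1$ in the initial state. The downward pass does nothing.

In the upward pass, a leaf emits $0$. An inner node fails unless both children emit the same bit $x$. If its carry is $c$, it emits $x\oplus c$ and sets its carry to $x\wedge c$. We call this an *adder tree*. In addition, we let the root fail unless it emits $1$.

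Over $k$ successful sweeps, each node emits a $k$-digit binary number, least significant digit first. The number of an inner node is that of its children plus its initial carry, modulo $2^k$. From any initial states, this number is therefore at most the distance to the nearest leaf.

The root must emit $2^k-1$. So $k$ successful sweeps require at least $2^{2^k}-1$ nodes, and the complete tree of this size achieves them from the initial state. By Theorem 4.2 and Lemma 3.6, the sweep game has
$$\tau_0(n),\ \tau_*(n)=\Theta(\log\log n),\qquad\tau_{\rm r}(n)=\Theta(\log\log\log n).$$

### 4.4 General rates and undecidability

To obtain other rates, we let a Turing machine inspect the output of an adder tree. A *checker* is a deterministic one-tape Turing machine confined to a circular tape. For $0\le B<2^L$, it *accepts $(L,B)$* if it accepts a tape of $L$ cells that holds the binary digits of $B$. The head starts on the least significant digit, whose cell is marked.

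**Lemma 4.5.** *Let $Z$ be a checker, let $L_1\ge3$, and put $L_j=2^{j-1}L_1$. One can construct a tree machine with the following properties.*

1. *If it makes $k\ge2L_1$ consecutive successful sweeps from arbitrary states on a tree with $n$ nodes, then $Z$ accepts some $(L,B)$ with $L>k/4$ and $2^B\le n$.*
2. *If $Z$ accepts $(L_j,B_j)$ for every $j<J$, then the machine makes $L_J-1$ successful sweeps from $q_0$ on a tree with at most $1+\sum_{j<J}\bigl(2^{B_j+1}+2^{O(L_j)}\bigr)$ nodes.*

The proof is given in Appendix B.

*Proof of Theorem 4.1.* After replacing $f$ by $Cf+C$ for a large integer $C$, we may assume that $f(2^B)\ge\log_2(B+1)$ for all $B$. Let $B(L)$ be the least $B$ with $f(2^B)\ge L$. Then $B(L)<2^L$. Minimality and $f(n^2)=O(f(n))$ give $f(2^{B(L)})=O(L)$.

Let $Z$ try to compute $f(2^B)$ on its tape, using a constant number of tracks. It rejects if it runs out of space, and otherwise accepts if and only if $f(2^B)\ge L$. With enough tracks and a large enough $L_1$, it accepts $(L,B(L))$ for every $L\ge L_1$. Take the sweep game of the machine from Lemma 4.5.

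Part 1 of that lemma gives $\ell(n)\le4f(n)+2L_1$. The three upper bounds follow from (P2), (P3) and $f(n^2)=O(f(n))$.

For the lower bounds, let $m$ be a large power of two, and let $J$ be largest with $L_J\le f(m)$. Then $2^{B(L_j)}\le m$ for all $j<J$. Since $f(m)=O(\log m)$, part 2 gives a tree of size $m^{O(1)}$ with $k=L_J-1$ successful sweeps. Also $2^{k+2}=m^{O(1)}$. By (P1) there is a constant $c'$ such that
$$\tau_0(m^{c'})\ge2L_J-1\ge f(m).$$
Monotonicity and $f(n^2)=O(f(n))$ now give $\tau_*(n)\ge\tau_0(n)=\Omega(f(n))$. Lemma 3.6 gives the lower bound on $\tau_{\rm r}$. ∎

**Corollary 4.6.** *Given a rule and $T\ge1$, it is decidable whether $\tau_0(n)\le T$ for all $n$, and likewise for $\tau_*$. For each of $\tau_0,\tau_*,\tau_{\rm r}$, it is undecidable whether it is $O(1)$, even for potential rules with $\Delta=5$.*

*Proof.* By Theorem 3.2, the first question needs to be checked only on finitely many networks.

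For the second, take a Turing machine $Y$. Let $Z$ accept $(L,B)$ if and only if $Y$ does not halt within $L$ steps on the empty input. Apply Lemma 4.5 with $L_1=3$, and then Theorem 4.2. If $Y$ halts after $h$ steps, then $\ell(n)\le4h+6$, and all three functions are bounded. Otherwise $\tau_0$ is unbounded by (P1). Then so is $\tau_*$, and by Lemma 3.6 so is $\tau_{\rm r}$. ∎

## 5 Conclusion

We have described the convergence times of finite rules below the thresholds given by distributed lower bounds. From a default or arbitrary profile there is a gap up to $\log\log n$, followed by all admissible rates up to $\log n$. From a random profile the same picture holds with $\log n$ in place of $n$. To prove that a rule converges in constantly many rounds, it thus suffices to prove a bound of $o(\log\log n)$.

Our results have limitations. The gap relies on each agent moving exactly once per round, and we make no claim about rounds in which agents may move many times. It also relies on the freedom to rewire the network, so the proof does not apply to families such as tori. Finally, our potential games use labels and many actions. It remains open how few actions suffice for convergence in $\Theta(\log\log n)$ rounds, and whether some previously studied game has this rate.

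## A Proof of Lemma 4.3

Improper agents have a strictly dominant action. A proper mirror receives $1$ for copying a live action, and at most $0$ for any other reply. It receives $3$ for copying an action that is not live, and at most $2$ for any other reply.

A proper worker has at most four edges to other workers, which together pay between $-400$ and $400$. So it never takes the payoff $-1000$ on its mirror edge. This settles the case where the action of the mirror is not live.

Suppose that the mirror plays a live $y$. The action $y^\dagger$ pays one more than $y$, so the remaining candidates are $\bot$, $y^\dagger$, and the live successors of $y$. At most three edges pay a term $3\delta$, and each such term lies between $-3$ and $6$. Every candidate other than $\bot$ therefore has utility at most $20$.

If a neighboring worker plays $\bot$, then $\bot$ has utility at least $90$ and is the best response. Otherwise $\bot$ has utility $-10$, a candidate that fits has utility at least $-9$, and a candidate that does not fit has utility at most $-80$. Two claims remain to be shown.

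*At most one successor fits.* In (1), a child of odd phase has the same phase as its parent, and a parent of even phase has the same phase as its children. For a machine worker, compatibility therefore determines the notes of a fitting successor, and these determine its state. For an inner fuel worker, the only possible choice is between a running and a spent record of the same even phase. These require different phases of its children.

*If both $y$ and a successor $a$ fit, then $a$ pays more than $y^\dagger$.* The record $y$ is not spent. So on every edge to a fuel child we have $\delta\in\{-1,0,1\}$, and passing to $a$ increases $\delta$ by one. The record of the parent is not spent either, since it is compatible with $y$. For a fuel worker, the edge to its parent thus follows (1) under both $y$ and $a$, and its $\delta$ decreases by one.

On these edges a machine worker gains $3$, and an inner fuel worker gains $6-3=3$. On the mirror edge, $a$ pays $2$ less than $y^\dagger$. Hence $a$ is strictly better. ∎

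## B Proof of Lemma 4.5

A computation that starts from arbitrary states may be corrupted. We therefore run tests with lengths $L_1,L_2,\dots$ in separate subtrees and restart each of them periodically.

**The input.** The tree has a path $s_1,\dots,s_J$ that starts at the root and ends in a leaf. For $j<J$, the second child of $s_j$ is the top of a *tester*. From top to bottom, a tester consists of a *judge*, a path of *step nodes*, a *loader*, and an adder tree, which may be a single leaf.

Labels give these roles. In each upward pass every node writes its label into its state and checks the labels of its children. The first sweep thus fails on a tree of any other shape.

**Ticks.** The nodes $s_j$ send *ticks* to their children during the downward pass. The root has a counter modulo $L_1$ and ticks once every $L_1$ sweeps. Every other $s_j$ has a bit and passes on every second tick that it receives. From any initial states, $s_j$ thus ticks exactly once in any $L_j$ consecutive sweeps. From $q_0$, its first tick is in sweep $L_j$. The last node $s_J$ fails whenever it would tick.

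A tester passes a tick down to all its nodes in the same pass. An *episode* consists of the upward passes between two consecutive ticks. On a tick, each node of the tester performs the final check described below, if it has one, and then resets itself. A tester node in state $q_0$ is idle until the first tick and omits the check at that tick.

**An episode.** In an episode of length $L$, each node emits a word of length $L$, one symbol per upward pass.

- The adder tree starts with all carries equal to $1$ and works as in Section 4.3, without the extra condition at the root. It emits a number $B$ that is at most the distance from its top to its nearest leaf. It therefore has at least $2^B$ nodes.
- The loader marks the first symbol and places the head on it. It emits the initial configuration of $Z$ on $(L,B)$.
- Write a configuration of $Z$ as a circular word $c_1\dots c_L$, with the head and state included in one symbol. There is a fixed function $g$ such that the next configuration has symbols $g(c_{i-1},c_i,c_{i+1})$, with halting configurations left unchanged. The label of a step node contains two symbols $(c_{-1},c_0)$. On receiving $c_i$, the node emits $g(c_{i-2},c_{i-1},c_i)$. Its final check is that $(c_{L-1},c_L)=(c_{-1},c_0)$. If the check passes, the node has emitted the next configuration, rotated by one cell.
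- The final check of the judge is that it has received a symbol containing the accepting state.

All of this uses finitely many states, and rotations do not affect a computation on a circular tape. If a complete episode passes all checks, then $Z$ accepts $(L,B)$.

**Proof of part 1.** Suppose that $k\ge2L_1$ consecutive sweeps succeed. Since $s_J$ does not fail, $k<L_J$. Let $j$ be largest with $2L_j\le k$. Then $j<J$ and $L_j>k/4$. The tester at $s_j$ receives two ticks during these sweeps. The first resets it, and the second checks a complete episode of length $L_j$. Hence $Z$ accepts $(L_j,B)$ for some $B$ with $2^B\le n$.

**Proof of part 2.** For each $j<J$, use a complete adder tree of height $B_j$, which emits $B_j$. Since $Z$ is deterministic and has $2^{O(L_j)}$ configurations, it accepts $(L_j,B_j)$ within $2^{O(L_j)}$ steps. Use one step node for each step, labelled with the last two symbols of the word that it receives. All episodes of a tester are then identical, and no tester ever fails. Starting from $q_0$, the first failure is that of $s_J$ in sweep $L_J$. Adding up the sizes of the testers gives the stated bound. ∎
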